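# Multimodal Bandits: Finite-Time Regret Lower Bounds and the Cost of Finding the Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian bandits whose $K$ mean rewards have at most $m$ modes on a known graph, and ask how much of the gain promised by the Graves–Lai bound is available at a finite horizon $T$. Suppose that each mode exceeds its neighbors by $\delta$. On every tree, every algorithm has regret $\Omega(K\min\{\ln T,\delta^{-2}\ln m\})$ on some instance whose Graves–Lai constant is only $O(m/\delta^2)$. On the line we find the sharp constant for a family of such instances: the structure saves nothing, to first order, until $T=Km^{1/\delta^2}$. On general graphs, $\ln m$ must be replaced by $\ln(m\ln K)$. A polynomial-time algorithm shows that both rates are optimal.

## 1 Introduction

We consider $K\ge3$ arms placed on the vertices of a connected graph $G=([K],E)$. In each of $T$ rounds a learner pulls an arm $k$ and receives an independent Gaussian reward with mean $\mu_k$ and variance one. Let $N_k(T)$ be the number of pulls of arm $k$, and let $\Delta_k=\max_j\mu_j-\mu_k$ be its gap. The regret is
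$$R(\mu,T)=\sum_{k\in[K]}\Delta_k\,\mathbb E_\mu N_k(T).$$
An arm is a *mode* if its mean is strictly larger than the mean of each of its neighbors. The learner knows $G$ and knows that $\mu$ has at most $m\ge2$ modes.

For fixed $\mu$ and $T\to\infty$, the benchmark is $C(m,\mu)\ln T$, where $C(m,\mu)$ is the Graves–Lai constant [1, 2]. This constant can be independent of $K$: once $m$ arms are known to be modes, no other arm can be optimal. The asymptotic bound charges the learner for verifying the modes, but not for finding them. We determine the cost of finding them.

## 2 Related work and contribution

Multimodal bandits were studied by Saber and Maillard [3] and by Réveillard and Combes [1]. The latter compute the Graves–Lai solution on trees. They also show that, for *peaked* reward functions, sampling only the modes and their neighbors is asymptotically optimal up to a constant factor. The lower bounds in both works are asymptotic in $T$.

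Wagenmaker and Foster [4] study, for general structures, how long it takes to reach the Graves–Lai rate. Closest to our problem, Poiani et al. [5] prove an $\Omega(K/\Delta^2)$ lower bound for best-arm identification in unimodal bandits, although only three arms matter asymptotically. Sparse bandits [6] share the feature that finding all the special arms ends exploration. For unstructured bandits with $T$ polynomial in $K$, Chan and Hu [7] show that the Lai–Robbins bound [8] is attained with $\ln(T/K)$ in place of $\ln T$.

We also draw on noisy computation. Deciding whether $n$ noisy bits contain $t$ ones takes order $n\ln t$ queries for $2\le t\le n/2$ [9], and sharp constants are known for binary noise [10, 11]. The same logarithm appears in adaptive support recovery [12]. Checking that an arm is not a mode resembles evaluating a clause over its neighbors. Kenyon and King [13] evaluate conjunctions of width-$k$ clauses with $O(n\ln k)$ noisy queries, which suggests a cost of $K\ln K$ on dense graphs. For fixed $m$, we show that the worst-case cost is $K\ln\ln K$.

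**Our contribution.** To our knowledge, we give the first finite-time regret lower bounds specific to multimodal bandits.

- On every tree, an additive term $K\min\{\ln T,\delta^{-2}\ln m\}$ is unavoidable, even for peaked functions (Theorem 1).
- On the line, we locate exactly the horizon at which the structure starts to help on a family of peaked functions (Theorem 2).
- On a graph built from projective spaces, the additive term is $K\min\{\ln T,\delta^{-2}\ln(m\ln K)\}$ (Theorem 3).
- Neither term can be increased. One algorithm, which does not know $\delta$, has regret of the order of $C(m,\mu)\ln T$ plus the first term on trees, and plus the second on all graphs (Theorem 4).

## 3 The Graves–Lai bound for separated instances

**Notation.** We write $u\sim v$ for adjacent arms and $e_k$ for the $k$-th basis vector. The optimal arm is $k^\star$ and its mean is $\mu^\star$. The set of modes is $\mathcal M(\mu)$, and $\mathcal N(\mu)$ consists of the modes and their neighbors. The set of vectors with at most $m$ modes is $\mathcal F_{\le m}$. As in [1], every instance has a unique optimal arm. Algorithms may be randomized and may know $T$.

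**Assumptions on the rewards.** To isolate the effect of the structure, we keep the gaps of constant order. Let
$$\mathcal S_m=\{\mu\in\mathcal F_{\le m}\cap[0,2]^K:\ \Delta_k\ge1/2\text{ for all }k\ne k^\star\}.$$
For $0<\delta\le1/2$, let $\mathcal P_m(\delta)$ be the set of $\mu\in\mathcal S_m$ with exactly $m$ modes, each exceeding all its neighbors by at least $\delta$. These functions are $\kappa$-peaked in the sense of [1], with $\kappa=4(1+2/\delta)^2$.

**The Graves–Lai constant.** A vector $\lambda\in\mathcal F_{\le m}$ is *confusing* if $\lambda_{k^\star}=\mu^\star$ and its unique optimal arm is not $k^\star$. The constant $C(m,\mu)$ is the minimum of $\sum_k\eta_k\Delta_k$ over all $\eta\ge0$ satisfying
$$\sum_k\eta_k\frac{(\mu_k-\lambda_k)^2}{2}\ge1\quad\text{for every confusing }\lambda.$$

For $v\in\mathcal N(\mu)$, let $g_v$ be the smallest difference $\mu_j-\mu_u$ over modes $j$ and neighbors $u\sim j$ with $v\in\{j,u\}$. Set $H(\mu)=\sum_{v\in\mathcal N(\mu)}g_v^{-2}$ if $\mu$ has $m$ modes, and $H(\mu)=\infty$ otherwise. The following estimates adapt the analysis of local search in [1, Section 5]. They are proved in Appendix A.

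**Proposition 1.** *If $\mu\in\mathcal S_m$, then $C(m,\mu)\ge\min\{K,H(\mu)\}/16$. If $\mu\in\mathcal P_m(\delta)$, then $C(m,\mu)\le16|\mathcal N(\mu)|/\delta^2$.*

## 4 Finite-time regret lower bounds

In this section $c>0$ and $K_0$ are universal constants. The bounds hold even if the learner knows $\delta$. Proofs are in Appendix B.

### 4.1 A lower bound on every tree

The argument has two steps. If only $m-1$ modes are present, a further one could be hidden almost anywhere, so the learner must explore as if there were no structure. If $m$ modes are present, the learner cannot tell until it has sampled almost every arm many times.

The first step is the Lai–Robbins change of measure, in the form used in [7].

**Lemma 1.** *Suppose that $\mu^\star=1$ and $\mu_k=0$, and that $R(\mu+he_k,T)\le B$ for some $h\in(1,2]$. If $y>0$, $0<\varepsilon<1$ and $s\le\min\{2(1-\varepsilon)y/h^2,\,T/2\}$, then*
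$$\mathbb P_\mu(N_k(T)\le s)\le\frac{2Be^y}{(h-1)T}+\frac{2}{\varepsilon^2y}.$$

The second step is a Gaussian, arm-by-arm counterpart of the threshold bounds in [9, 10, 11]. We borrow from these works the idea of revealing extra information until the problem becomes noiseless.

**Lemma 2.** *For every $\varepsilon\in(0,1/2)$ there is $t_0(\varepsilon)$ with the following property. Let $I$ be a set of $n$ arms, let $t_0(\varepsilon)\le t\le\varepsilon n/4$, and let $s\le2(1-\varepsilon)\delta^{-2}\ln t$.*

*Under $\mathbb P_r$, for $r\in\{t-1,t\}$, the arms of a uniformly random $r$-subset $S\subset I$ have mean $\delta$, and the other arms of $I$ have mean $0$. The means outside $I$ are independent of $S$ and have the same law for both values of $r$.*

*Run any algorithm until a stopping time at most $T$. Let $\mathcal E$ be an event determined by its history, on which at least $\varepsilon n$ arms of $I$ have been pulled at most $s$ times. Then*
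$$|\mathbb P_t(\mathcal E)-\mathbb P_{t-1}(\mathcal E)|\le\varepsilon.$$

**Theorem 1.** *Let $G$ be any tree with $K\ge K_0$ vertices. Let $2\le m\le K/1000$, $0<\delta\le1/2$ and $T\ge K^2$. For every algorithm there is $\mu\in\mathcal P_m(\delta)$ with*
$$C(m,\mu)\le\frac{48m}{\delta^2}\qquad\text{and}\qquad R(\mu,T)\ge cK\min\Big\{\ln T,\frac{\ln m}{\delta^2}\Big\}.$$

Comparing the two inequalities shows that even a fixed multiple of the Graves–Lai bound can require an exponential horizon.

**Corollary 1.** *In the setting of Theorem 1, suppose that $R(\mu,T)\le\alpha\,C(m,\mu)\ln T$ for all $\mu\in\mathcal P_m(\delta)$, where $48\alpha m/\delta^2<cK$. Then $T\ge m^{cK/(48\alpha m)}$.*

### 4.2 A sharp threshold on the line

Fix $a>1$, $0<b<1/2$ and $0<\delta\le1/2$. Let $G$ be the line, put $T=\lfloor K^a\rfloor$ and $m=\lfloor K^b\rfloor$, and let $K\to\infty$.

Following the notion of uniform goodness in [7], call a sequence of algorithms *admissible* if, for each fixed $\gamma>0$, its regret is at most $K^{1+o(1)}$ uniformly over the instances in $\mathcal F_{\le m}\cap[0,2]^K$ whose suboptimal arms all have gap at least $\gamma$. UCB is admissible.

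Let $\mathcal T\subset\mathcal P_m(\delta)$ consist of the functions equal to $1$ at one mode, $\delta$ at the other modes, and $0$ elsewhere.

**Theorem 2.** *The smallest value of $\max_{\mu\in\mathcal T}R(\mu,T)$ achievable by admissible algorithms is*
$$(2+o(1))\,K\min\Big\{\ln\frac TK,\ \frac{\ln m}{\delta^2}\Big\}.$$
*The value $(2+o(1))K\ln(T/K)$ is achieved by an admissible algorithm that uses neither $G$ nor $m$.*

Thus the structure reduces the leading term exactly when $a>1+b/\delta^2$, that is, beyond the horizon $Km^{1/\delta^2}$. For example, take $b=\delta=1/4$. The Graves–Lai constant on $\mathcal T$ is $O(K^{1/4})$, against about $2K$ without structure. Nevertheless, no admissible algorithm gains a constant fraction of the regret from the structure up to $T=K^5$.

### 4.3 General graphs

On a dense graph, finding even one mode can require counting. Take the points and hyperplanes of a projective space, and join each hyperplane to the points outside it. Give mean $\delta$ to all hyperplanes and to a set $S$ of points, and mean $0$ to the other points.

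A hyperplane is then a mode exactly when it contains $S$. If the underlying vector space has dimension $t$, a basis $S$ produces no mode, while $t-1$ independent points produce exactly one. Lemma 2 applies with $t$ of order $\ln K$.

**Theorem 3.** *For every $K\ge K_0$ there is a connected graph on $K$ vertices with the following property. Let $2\le m\le K/1000$, $0<\delta\le1/2$ and $T\ge K^2$. For every algorithm there is $\mu\in\mathcal P_m(\delta)$ with*
$$C(m,\mu)\le\frac{16(3m+\sqrt K)}{\delta^2}\qquad\text{and}\qquad R(\mu,T)\ge cK\min\Big\{\ln T,\frac{\ln(m\ln K)}{\delta^2}\Big\}.$$

In all instances used for Theorems 1 and 3, every arm is joined to a mode by a path of nondecreasing means. These regret bounds therefore also hold if flat summits are counted as modes.

## 5 An algorithm matching the lower bounds

We first solve the search problem and then turn the solution into a bandit algorithm. Proofs are in Appendix C. Define
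$$L=\min\Big\{\frac{|E|}{K}\ln m,\ \ln(m\ln K)\Big\}.$$

**Finding the modes.** On a sparse graph we test each arm separately. On a dense graph the tests must share samples. We keep a set of candidate modes and remove a candidate when one of its neighbors appears to be as good. Multiplicative weights [14] decide which comparisons deserve a precise estimate. A candidate's weight grows whenever it survives a comparison, which limits its exposure to imprecise ones.

**Proposition 2.** *There are a universal constant $c_1$ and a procedure $\mathrm{Search}(\delta)$, for $0<\delta\le1$, that always uses at most $c_1KL/\delta^2$ pulls and has the following property. If $\mu\in[0,2]^K$ has exactly $m$ modes, each exceeding its neighbors by at least $\delta$, it returns $\mathcal M(\mu)$ with probability at least $4/5$.*

**From search to regret.** We run Search with doubling budgets and try to certify each output. After a successful certification we play only the modes. If the budget exceeds $K\ln T$, we ignore the structure.

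**Theorem 4.** *There are a universal constant $c_2$ and an algorithm, given $G$, $m$ and $T\ge K^2$, such that for all $0<\delta\le1/2$ and $\mu\in\mathcal P_m(\delta)$,*
$$R(\mu,T)\le c_2\Big(C(m,\mu)\ln T+K\min\Big\{\ln T,\frac L{\delta^2}\Big\}\Big).$$
*If $\mu\in\mathcal S_m$ has fewer than $m$ modes, then $R(\mu,T)\le c_2C(m,\mu)\ln T$. The algorithm uses a number of arithmetic operations polynomial in $K$ and $T$.*

On a tree $L\le\ln m$. Hence the additive term has the order of the lower bound of Theorem 1 on every tree, and of the lower bound of Theorem 3 on the worst graph.

## 6 Conclusion

For Gaussian rewards with gaps of constant order, we have determined the worst-case term that must be added to a constant multiple of the Graves–Lai bound. It is $K\delta^{-2}\ln m$ on trees and $K\delta^{-2}\ln(m\ln K)$ on general graphs, both capped at the unstructured regret. Two questions remain open: whether the factor in front of $C(m,\mu)\ln T$ can be brought to one with the same additive term, and which parameter governs the search cost on an individual dense graph.

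## Appendix A. Proofs of Section 3

### A.1 Proof of Proposition 1

*Upper bound.* Put $\eta_v=8/\delta^2$ on $\mathcal N(\mu)$ and $\eta_v=0$ elsewhere. Let $\lambda$ be confusing, with optimal arm $k$.

If $k\in\mathcal N(\mu)$, its mean has moved by at least $1/2\ge\delta/2$. Otherwise $k$ is a new mode, so some mode $j$ of $\mu$ has a neighbor $u$ with $\lambda_u\ge\lambda_j$. One of $j,u$ has then moved by at least $\delta/2$. In both cases the constraint holds. Since all gaps are at most $2$, the cost of $\eta$ is at most $16|\mathcal N(\mu)|/\delta^2$.

*Lower bound.* Let $\eta$ be feasible. Raising an arm $k\ne k^\star$ just above $\mu^\star$ creates no mode other than $k$. The result is confusing if $k\in\mathcal N(\mu)$, or if $\mu$ has fewer than $m$ modes. In those cases $\eta_k\ge2/\Delta_k^2\ge1/2$.

If $\eta_k\ge1/4$ for all $k\ne k^\star$, the cost is at least $(K-1)/8\ge K/16$. Otherwise $\mu$ has $m$ modes, and some $k\notin\mathcal N(\mu)$ has $\eta_k\Delta_k^2/2<1/2$. We claim that then $\eta_v\ge g_v^{-2}$ for every $v\in\mathcal N(\mu)\setminus\{k^\star\}$.

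Let $j\sim u$ be the edge defining $g_v$, with $j$ a mode. If $j=k^\star$, then $g_v=\Delta_v$ and the claim was shown above. If $j\ne k^\star$, move $v$ to the mean of the other endpoint. This destroys the mode $j$. It creates no mode, because either $u$ is raised to a tie with $j$, or $j$ is lowered to the largest mean among its neighbors. Raising $k$ just above $\mu^\star$ now gives a confusing vector. Hence $\eta_vg_v^2/2+\eta_k\Delta_k^2/2\ge1$, which proves the claim.

The best neighbor $u$ of $k^\star$ satisfies $g_u\le g_{k^\star}$, so $g_{k^\star}^{-2}\le H(\mu)/2$. The cost is therefore at least $H(\mu)/4$. ∎

## Appendix B. Proofs of Section 4

### B.1 Proof of Lemma 1

Let $\lambda=\mu+he_k$, and let $Z_i$ be the log-likelihood ratio of $\mu$ against $\lambda$ after $i$ pulls of $k$. Under $\mu$, its increments have mean $h^2/2$ and variance $h^2$. Kolmogorov's inequality gives
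$$\mathbb P_\mu\Big(\max_{i\le s}Z_i>y\Big)\le\frac{sh^2}{\varepsilon^2y^2}\le\frac2{\varepsilon^2y}.$$
By change of measure, $\mathbb P_\mu(N_k(T)\le s,\ Z_{N_k(T)}\le y)\le e^y\,\mathbb P_\lambda(N_k(T)\le s)$. Under $\lambda$, every arm other than $k$ has gap at least $h-1$. Hence $\mathbb P_\lambda(N_k(T)\le s)\le2B/((h-1)T)$. ∎

### B.2 Proof of Lemma 2

Put $x=(1-\varepsilon/2)\ln t$ and $p=e^{-x}$. Then $tp=t^{\varepsilon/2}$ and $s\le(1-\varepsilon/2)\,2x/\delta^2$.

*Step 1: hidden arms.* Realize the rewards of $v\in I$ as the unit increments of a Brownian motion $W_v$ with drift $\mu_v$. Define
$$\tau_v=\inf\{z\ge0:\ \delta W_v(z)-\delta^2z/2=-x\}.$$
With drift $0$, this time is finite, with mean $2x/\delta^2$ and variance $8x/\delta^4$. The likelihood ratio of drift $\delta$ against drift $0$ equals $p$ at time $\tau_v$. So, with drift $\delta$, we have $\mathbb P(\tau_v<\infty)=p$, and conditionally on this event the stopped path has the same law as with drift $0$.

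Let $V=\{v:\tau_v=\infty\}\subset S$, and call the arms of $I\setminus V$ *hidden*. Given $(S,V)$, the stopped paths are independent and their laws depend only on $V$. Say that a hidden arm $v$ is *opened* when its number of pulls first exceeds $\tau_v$.

Chebyshev's inequality gives $\mathbb P(\tau_v\le s)\le8/(\varepsilon^2x)$ for either drift. By Markov's inequality, fewer than $\varepsilon n/2$ arms have $\tau_v\le s$, except with probability $16/(\varepsilon^3x)$.

Put $n'=\lceil\varepsilon n/4\rceil$. Let $\mathcal E'$ be the event that $\mathcal E$ occurs and at least $n'$ hidden arms are unopened at the stopping time. Since $|V|\le\varepsilon n/4$,
$$\mathbb P_r(\mathcal E\setminus\mathcal E')\le\frac{16}{\varepsilon^3x}.\tag{1}$$

*Step 2: a noiseless game.* A player is told $V$. The player then adaptively queries hidden arms, learning whether each belongs to $S$, until exactly $n'$ remain unqueried.

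Such a player can simulate the indicator of $\mathcal E'$. The stopped paths and the arms outside $I$ are generated with private randomness. When the algorithm opens an arm, the player queries it and continues its path with the correct drift. If this would leave fewer than $n'$ unqueried arms, then $\mathcal E'$ fails and the simulation stops. Any queries left at the end are made arbitrarily.

It therefore suffices to bound the total variation distance between the two laws of the player's transcript. We may fix the private randomness.

*Step 3: the likelihood ratio.* Consider a transcript that reveals $w$ elements of $S$, including those of $V$. Its probability under $\mathbb P_r$ is
$$\binom nr^{-1}\binom{n'}{r-w}(1-p)^{|V|}p^{\,r-|V|}.$$
Put $Z=t-w$ and $\nu=tpn'/n\ge\varepsilon t^{\varepsilon/2}/4$. On transcripts possible under $\mathbb P_t$,
$$\frac{d\mathbb P_{t-1}}{d\mathbb P_t}=\frac{n-t+1}{t}\cdot\frac{Z}{(n'-Z+1)p}\ge\Big(1-\frac tn\Big)\frac Z\nu.$$
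The total variation distance is thus at most $t/n+\mathbb E_t(1-Z/\nu)_+$.

Under $\mathbb P_t$, the size $Y=|S\setminus V|$ is $\mathrm{Bin}(t,p)$. Given $V$, the set $S\setminus V$ is uniform among the $Y$-subsets of the hidden arms. By exchangeability, whatever the order of the queries, $Z$ is hypergeometric with population $n-|V|$, with $Y$ marked items and $n'$ draws.

Increasing the population to $n$ gives a stochastically smaller variable $Z'$, with
$$\mathbb EZ'=\nu,\qquad\operatorname{Var}Z'\le\nu+(n'/n)^2tp\le2\nu.$$
So $\mathbb E_t(1-Z/\nu)_+\le\sqrt{2/\nu}$. Together with (1), this gives
$$|\mathbb P_t(\mathcal E)-\mathbb P_{t-1}(\mathcal E)|\le\frac\varepsilon4+\sqrt{\frac8{\varepsilon t^{\varepsilon/2}}}+\frac{16}{\varepsilon^3x},$$
which is at most $\varepsilon$ for large $t$. ∎

### B.3 Proof of Theorem 1

Apply Lemma 1 with $h=2$, $\varepsilon=1/2$ and $y=\frac14\ln T$. For $T\ge K^2$ and $K_0$ large, whenever $\mu^\star=1$ and $\mu_k=0$,
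$$R(\mu+2e_k,T)\le K\ln T\quad\Longrightarrow\quad\mathbb P_\mu\Big(N_k(T)\le\frac{\ln T}{16}\Big)\le\frac1{100}.\tag{2}$$

At least half the vertices of a tree have degree at most two, and a tree is bipartite. So there is an independent set $U$ of at least $K/4$ vertices of degree at most two. Apart from connectivity, this is the only property of $G$ that we use.

By Proposition 1, every instance of $\mathcal P_m(\delta)$ with its modes in $U$ has $C(m,\mu)\le48m/\delta^2$. We may assume that the regret is at most $K\ln T$ on all of them, since otherwise we are done.

Fix $k^\star\in U$, and put $I=U\setminus\{k^\star\}$ and $n=|I|\ge K/5$. For $S\subset I$, let
$$\mu^S=e_{k^\star}+\delta\sum_{v\in S}e_v.$$
Its set of modes is $S\cup\{k^\star\}$. If $|S|=m-2$ and $k\in I\setminus S$, then both $\mu^{S\cup\{k\}}$ and $\mu^S+2e_k$ lie in $\mathcal P_m(\delta)$.

For $s\le(\ln T)/16$, let $\mathcal E_s$ be the event that at least $n/2$ arms of $I$ are pulled at most $s$ times. If $|S|=m-2$, then by (2) the expected number of such arms is at most $m+n/100\le n/50$. Hence
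$$\mathbb P_{\mu^S}(\mathcal E_s)\le1/25.\tag{3}$$

*Case 1: $t=m-1\ge t_0(1/10)$.* Take $s=\min\{(\ln T)/16,\ \delta^{-2}\ln t\}$. Lemma 2 and (3) give $\mathbb P_t(\mathcal E_s)\le0.14$. All suboptimal arms have gap at least $1/2$. So the regret on $\mu^S$, averaged over the sets of size $m-1$, is at least $0.86\,ns/4$.

*Case 2: $m-1<t_0(1/10)$.* Take $s=\min\{(\ln T)/16,\ 1/(4\delta^2)\}\ge1$ and $Q=\lfloor ns/2\rfloor$. Fix $S$ of size $m-2$. Stop at the $Q$-th pull in $I$, or at time $T$ if there is none. By (3), this pull occurs under $\mu^S$ with probability at least $24/25$.

Summed over $k\in I\setminus S$, the relative entropies between the stopped histories under $\mu^S$ and $\mu^{S\cup\{k\}}$ total at most $Q\delta^2/2\le n/16$. One of them is at most $1/8$. By Pinsker's inequality, under that instance the $Q$-th pull occurs with probability at least $24/25-1/4$. Its regret is at least $Q/3$. Since $\ln m$ is bounded in this case, the theorem follows. ∎

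### B.4 Proof of Theorem 2

*Lower bound.* Fix $\varepsilon\in(0,1/2)$. Use the functions $\mu^S$ above with $k^\star=1$, $I=\{3,\dots,K\}$, $n=K-2$ and $t=m-1$. Put
$$s=\min\Big\{\frac{2(1-\varepsilon)^2}{(1+\varepsilon)^2}\ln\frac TK,\ \frac{2(1-\varepsilon)\ln t}{\delta^2}\Big\}.$$
Let $\mathcal E$ be the event that at least $\varepsilon n$ arms of $I$ are pulled at most $s$ times.

Suppose $|S|=m-2$ and $k\in I\setminus S$. The function $\mu^S+(1+\varepsilon)e_k$ has at most $m$ modes, because arms of mean zero are not modes. Its smallest positive gap is $\varepsilon$, so admissibility bounds its regret by $K^{1+o(1)}$.

Lemma 1 with $y=(1-\varepsilon)\ln(T/K)$ gives $\mathbb P_{\mu^S}(N_k(T)\le s)=o(1)$, uniformly in $S$ and $k$. Since $m=o(n)$, Markov's inequality gives $\mathbb P_{t-1}(\mathcal E)=o(1)$. By Lemma 2, $\mathbb P_t(\mathcal E)\le\varepsilon+o(1)$.

A random $t$-subset of $I$ contains adjacent arms with probability at most $t^2/n=o(1)$. Therefore some $\mu^S\in\mathcal T$ has $\mathbb P_{\mu^S}(\mathcal E)\le\varepsilon+o(1)$. Counting only the arms of mean zero, its regret is at least
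$$(1-\varepsilon-o(1))\,\big((1-\varepsilon)n-m\big)\,s.$$
Letting $\varepsilon\to0$ proves the lower bound.

*Upper bound.* Here and in Appendix C we use the following bound for UCB [15, Theorem 7.1]. For $1$-subgaussian rewards and any horizon at most $T$, its regret is at most
$$3\sum_k\Delta_k+\sum_{k:\Delta_k>0}\frac{16\ln T}{\Delta_k}.\tag{4}$$

Let $r=\lceil\ln^2K\rceil$ and $\xi=(\ln K)^{-1/4}$. Given a constant $\theta>0$ and $x=O(\ln K)$, screen each arm as follows. Pull it at most $r$ times, and drop it as soon as its rewards satisfy $\sum_i(\theta X_i-\theta^2/2)<-x$.

An arm of mean at least $\theta$ is dropped with probability at most $e^{-x}$, by the maximal inequality for nonnegative supermartingales. An arm of mean zero survives with probability $K^{-\omega(1)}$. By Wald's identity, it is pulled at most $2x/\theta^2+O(1)$ times in expectation.

We define two algorithms.

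1. Screen with $\theta=1$ and $x=\ln(T/K)$. Pull each survivor $r$ more times. Accept if one of the new empirical means is at least $1-\xi$.
2. Screen with $\theta=\delta$ and $x=\ln(m\ln K)$. Pull each survivor and each of its neighbors $r$ more times. Accept if there are exactly $m$ survivors and each exceeds its neighbors by $\delta/2$ in the new empirical means.

Both then run UCB on the survivors if they accept, and on all arms otherwise. They make at most $K^{1+o(1)}$ pulls before starting UCB. All new empirical means are within $\xi$ of the truth, except on an event of probability $K^{-\omega(1)}$. That event contributes $o(1)$ to the regret, and we discard it.

If the second algorithm accepts, the survivors are $m$ true modes, so they include the optimal arm. If the first accepts after dropping the optimal arm, that arm has mean at least $1-2\xi+\gamma\ge1$ for large $K$. This has probability at most $K/T$ and contributes at most $2K$ to the regret. By (4), both algorithms are admissible.

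On $\mathcal T$, screening the arms of mean zero costs at most $(2+o(1))Kx/\theta^2$. The other preliminary pulls, and UCB on the survivors, cost $O(mr)=o(K)$ in expectation. Each algorithm accepts with the optimal arm among the survivors, except with probability $O(1/\ln K)$. So UCB on all arms contributes $O(K)$. Since $\ln(m\ln K)\sim\ln m$, the two algorithms achieve the two terms of the minimum. ∎

### B.5 Proof of Theorem 3

*The graph.* Let $q=101$. Let $t$ be the largest integer with $n=(q^t-1)/(q-1)\le\sqrt K/2$. Then $n=\Theta(\sqrt K)$ and $t=\Theta(\ln K)$. Put $J=\lfloor K/(5n)\rfloor$, so that $Jn\ge K/6$.

Take $J$ blocks. Each consists of the $n$ one-dimensional subspaces of $\mathbb F_q^t$, called points, and the $n$ hyperplanes. Join each hyperplane to the points of its block that it does not contain. Over $\mathbb F_2$, this is the standard integrality gap example for set cover [17].

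Arrange the remaining vertices, of which there are at least $3K/5$, in a path $v_1,v_2,\dots$. For $j\le J$, join $v_j$ to all points of block $j$. The graph is connected and all degrees are at most $n+2\le\sqrt K-1$.

The path beyond $v_J$ contains an independent set of at least $K/4$ vertices of degree at most two. So Section B.3 already gives the bound with $\ln m$. It remains to prove it with $\ln\ln K$, since $\ln(m\ln K)$ is at most twice the larger of the two.

*The instances.* Choose a set $S_j$ of points in each block. Give mean $1$ to $v_{J+1}$. Give mean $\delta$ to

- all hyperplanes and all points of the sets $S_j$;
- the vertices $v_1,\dots,v_J$;
- the $m-2$ vertices $v_{J+3},v_{J+5},\dots,v_{J+2m-3}$.

All other means are zero. The path carries $m-1$ modes. No point is a mode, and a hyperplane of block $j$ is a mode exactly when it contains $S_j$.

If every $S_j$ is a basis, there are $m-1$ modes. Raising a point of mean zero to $2$ then gives an instance of $\mathcal P_m(\delta)$. So does replacing one basis by $t-1$ independent points. Instances of both kinds have $|\mathcal N(\mu)|\le3m+\sqrt K$, so Proposition 1 gives the required bound on $C(m,\mu)$. We may assume that the regret on all of them is at most $K\ln T$.

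*Finding the last mode.* Under $\mathbb P^0$, let the $S_j$ be independent uniformly random bases. Under $\mathbb P^j$, replace $S_j$ by a uniformly random set of $t-1$ linearly independent points. Put
$$s=\min\{(\ln T)/16,\ \delta^{-2}\ln t\},\qquad Q=\lfloor Jns/8\rfloor.$$

By (2), under $\mathbb P^0$ the expected number of points pulled at most $s$ times is at most $Jt+Jn/100\le Jn/50$. Hence the points receive at least $Q$ pulls with probability at least $24/25$.

Stop at the $Q$-th pull of a point, or at time $T$ if there is none. Let $\mathcal E_j$ be the event that this pull occurs and that at least $n/2$ points of block $j$ have by then been pulled at most $s$ times. At the stopping time, at most $J/4$ blocks have received more than $ns/2$ pulls on their points. So for some $j$,
$$\mathbb P^0(\mathcal E_j)\ge\frac34\cdot\frac{24}{25}=0.72.$$

A uniformly random set of $t$ points, or of $t-1$ points, is linearly dependent with probability at most
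$$\sum_{i=1}^{t-1}\frac{q^i-1}{q^t-1}\le\frac1{q-1}=0.01.$$
Apply Lemma 2 to the points of block $j$ with $\varepsilon=1/10$. Accounting for the two conditionings on independence, we get $\mathbb P^j(\mathcal E_j)\ge0.72-0.1-0.02=0.6$. The average regret under $\mathbb P^j$ is therefore at least $0.3\,Q$. As $\ln t\ge\frac12\ln\ln K$ for large $K$, the proof is complete. ∎

## Appendix C. Proofs of Section 5

We give one search procedure for each term in the definition of $L$. Search runs the one with the smaller term.

### C.1 Proof of Proposition 2: sparse graphs

Median elimination [16] finds, among $n$ Bernoulli arms, one within $\varepsilon$ of the best with probability at least $1-\beta$, using $O(n\varepsilon^{-2}\ln(1/\beta))$ pulls. We apply it to the indicators $\mathbf 1\{X\ge0\}$ of our rewards. Their means are an increasing bi-Lipschitz function of $\mu_u\in[0,2]$.

To test an arm $v$, find a neighbor $u$ whose mean is within $\delta/4$ of that of its best neighbor. Then estimate $\mu_v-\mu_u$ within $\delta/4$, and answer "mode" if the estimate exceeds $\delta/2$. With $O(\deg(v)/\delta^2)$ pulls, this test is correct with probability at least $3/4$.

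As in [9, 11], repeat the test and follow a walk that moves up on the answer "mode" and down otherwise. Put $W=2|E|$. Reject $v$ at level $-\lceil\log_3(20m)\rceil$, and accept it at level $\lceil\log_3(20W/\deg(v))\rceil$.

By gambler's ruin, a mode is rejected with probability at most $1/(20m)$, and a non-mode $v$ is accepted with probability at most $\deg(v)/(20W)$. The total error probability is at most $1/10$.

The expected number of tests of an arm is at most twice the distance to its correct barrier. Using $\ln z\le z$ with $z=W/(m\deg(v))$, we have
$$\sum_{v\in\mathcal M(\mu)}\deg(v)\ln\frac W{\deg(v)}\le W\ln m+W.$$
So the expected number of pulls is $O(|E|\delta^{-2}\ln m)$. Aborting at ten times this bound adds at most $1/10$ to the error probability. ∎

### C.2 Proof of Proposition 2: general graphs

Put $\ell=\ln K\ge1$, $\varepsilon=\delta/10$ and $\beta=1/(1000m\ell^3)$. An estimate is *accurate* if it is within $\varepsilon$ of the true mean. We use two kinds.

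- A *rough* estimate averages $\lceil2\varepsilon^{-2}\ln(2/\beta)\rceil$ fresh pulls. It is inaccurate with probability at most $\beta$.
- The *fine* estimate $Y_u$ averages $\lceil2\varepsilon^{-2}\ln(200K)\rceil$ pulls. It is computed when first needed and then stored.

Imagine all fine estimates drawn in advance. They are all accurate with probability at least $0.99$. We condition on their values and assume that they are accurate.

**The sweep.** A sweep takes a set $A$ of candidates and a number $z_v$ for each candidate. It starts with weights $y_v=1$ and maintains $\Phi=1+\sum_{v\in A}y_v$. For $u=1,\dots,K$ in turn, it does the following.

1. For each $v\in A$ adjacent to $u$, set
$$f_{uv}=\frac1\Phi\sum_{w\in A:\ w\sim u,\ z_w\le z_v}y_w,\qquad p_{uv}=\frac1{1+Kf_{uv}}.$$
2. Take a rough estimate $X_u$ of $\mu_u$, and let $D=\{v\in A:\ v\sim u,\ z_v\le X_u+4\varepsilon\}$.
3. If $\sum_{v\in D}y_v\le\Phi\ell^2/K$, remove $D$ from $A$. Otherwise request $Y_u$, and remove every candidate $v\sim u$ with $z_v\le Y_u+6\varepsilon$.
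4. Multiply $y_v$ by $1+p_{uv}$ for each remaining candidate $v\sim u$.

If $X_u$ is accurate, all of $D$ is removed in either branch of step 3.

Call $u$ a *witness* for $v$ if $u\sim v$ and $z_v\le\mu_u+3\varepsilon$. If $X_u$ is accurate, every candidate witnessed by $u$ lies in $D$ and is removed. Let $F_u$ be the total weight of these candidates divided by $\Phi$, at the start of the turn of $u$. For each of them, $f_{uv}\le F_u$.

**Lemma 3.** *A sweep has the following properties.*

*(a) For each $v$, we have $\sum_up_{uv}\le9\ell$, where the sum is over the $u$ for which $p_{uv}$ is defined.*

*(b) The expected number of fine estimates requested is at most $4K/\ell+\beta K$.*

*(c) A mode $v$ with accurate $z_v$ is removed with probability at most $18\ell^3\beta$.*

*(d) $\mathbb E\sum_{u:\,X_u\text{ inaccurate}}(1+KF_u)\le9\beta K\ell$.*

*Proof.* Sort the candidates adjacent to $u$ by $z_v$ and compare with an integral:
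$$\sum_v\frac{y_v}\Phi\,p_{uv}\le\int_0^1\frac{df}{1+Kf}\le\frac{2\ell}K.$$
Let $r_u$ be the fraction of $\Phi$ removed during the turn of $u$. That turn multiplies $\Phi$ by at most $\exp(2\ell/K-r_u)$. Initially $\Phi\le K+1\le e^{2\ell}$, and $\Phi\ge1$ always. Therefore
$$\Phi\le e^{4\ell}\ \text{ throughout},\qquad\sum_ur_u\le4\ell.\tag{5}$$

(a) We have $y_v\le e^{4\ell}$, and $\ln(1+p)\ge p/2$ on $[0,1]$. So the turns that $v$ survives contribute at most $8\ell$. The turn that removes it contributes at most $1$.

(b) A request made when $X_u$ is accurate has $r_u>\ell^2/K$. By (5), there are at most $4K/\ell$ such requests. The expected number of inaccurate $X_u$ is at most $\beta K$.

(c) Here $z_v\ge\mu_u+9\varepsilon$ for all $u\sim v$. So $v$ can be removed only in the first branch of step 3, and only if $X_u$ is inaccurate. In that case $f_{uv}\le\Phi^{-1}\sum_{w\in D}y_w\le\ell^2/K$, which gives $p_{uv}\ge1/(2\ell^2)$. By (a), at most $18\ell^3$ turns have such a value of $p_{uv}$. This value is determined before $X_u$ is drawn, so each such turn removes $v$ with conditional probability at most $\beta$.

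(d) The value $F_u$ is determined before $X_u$ is drawn, and $r_u\ge F_u$ when $X_u$ is accurate. By (5), $(1-\beta)\,\mathbb E\sum_uF_u\le4\ell$. The expectation in (d) is thus at most $\beta(K+8K\ell)$. ∎

**The search.** The procedure has three stages.

1. Take a rough estimate $z_v$ of every mean, and sweep with $A=[K]$.
2. Compute $Y_v$ for every survivor, and sweep the survivors with $z_v=Y_v$. Keep the numbers $p_{uv}$ from this second sweep.
3. While more than $m$ candidates remain, choose $m+1$ of them. Scan the pairs $(u,v)$, with $v$ chosen and $u\sim v$, in decreasing order of $p_{uv}$, computing $Y_u$ for each. Stop at the first pair with $Y_v\le Y_u+2\varepsilon$, and remove every candidate $w\sim u$ with $Y_w\le Y_u+2\varepsilon$.

It returns the remaining candidates.

*Correctness.* Any $m+1$ candidates include a non-mode, which has a neighbor of at least equal mean. So every scan finds a pair. Stage 3 never removes a mode, since $4\varepsilon<\delta$. By Lemma 3(c), the first two stages lose some mode with probability at most $m(\beta+36\ell^3\beta)\le0.037$. If they lose none, the output is $\mathcal M(\mu)$.

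*Cost.* A non-mode with accurate $z_v$ has a witness. It therefore survives stage 1 only if $z_v$, or the rough estimate of a fixed neighbor of at least equal mean, is inaccurate. The expected number of survivors of stage 1 is at most $m+2\beta K$.

Suppose that a scan stops at $(u,v)$. Then $Y_v\le\mu_u+3\varepsilon$, so $u$ was a witness for $v$ in the second sweep. Since $v$ survived, $X_u$ was inaccurate in that sweep. By Lemma 3(a) and the order of the scan, the number of pairs inspected is at most
$$\frac{9\ell(m+1)}{p_{uv}}\le9\ell(m+1)(1+KF_u).$$
The removal rule ensures that each $u$ ends at most one scan. By Lemma 3(d), stage 3 inspects at most $81(m+1)\beta K\ell^2\le K/\ell$ pairs in expectation.

With Lemma 3(b), the search uses $3K$ rough estimates and, in expectation, $O(K/\ell+m)$ fine estimates. Since $m\ln K=O(K\ln m)$, the expected number of pulls is $O(K\delta^{-2}\ln(m\ln K))$. Abort at twenty times this bound. The total failure probability is at most $0.01+0.037+0.05<1/5$. ∎

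### C.3 Proof of Theorem 4

**Certification.** Given a set $M$ of $m$ arms, declare every pair $(j,u)$ with $j\in M$ and $u\sim j$ *pending*. In round $r=1,2,\dots$, pull once each arm that belongs to a pending pair. Clear $(j,u)$ when the empirical means of these pulls satisfy
$$\hat\mu_j-\hat\mu_u>2w_r,\qquad w_r=\sqrt{8\ln T/r}.$$
Accept $M$ when all pairs are cleared.

Except with probability $2KT^{-3}\le T^{-2}$, every empirical mean of $r\le T$ pulls is within $w_r$ of the truth. On this event two things hold.

- An accepted set consists of $m$ modes. It therefore equals $\mathcal M(\mu)$ and contains $k^\star$.
- If $M=\mathcal M(\mu)$, each $v\in\mathcal N(\mu)$ is pulled at most $128g_v^{-2}\ln T+1$ times. So $132H\ln T$ pulls suffice for acceptance, where $H=H(\mu)$.

**The algorithm.** Put $b_i=2^ic_1KL$, enlarging $c_1$ so that $b_0\ge1$. For $i=0,1,\dots$, as long as $b_i\le K\ln T$, run phase $i$ with fresh samples:

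1. Run $\mathrm{Search}(2^{-i/2})$.
2. If it returns $m$ arms, try to certify them with at most $b_i$ pulls.
3. If they are accepted, run UCB on them until time $T$.

If no phase accepts, run UCB on all arms.

**Regret.** There are at most $T$ phases, so wrong acceptances contribute at most $T\cdot T^{-2}\cdot2T=2$ to the regret. Search and certification in phase $i$ use at most $2b_i$ pulls. By (4), UCB on all arms costs $O(K\ln T)$, and UCB on the modes costs $O(m\ln T)$. Hence
$$R(\mu,T)=O(K\ln T)\quad\text{for all }\mu\in\mathcal S_m.\tag{6}$$
If $\mu$ has fewer than $m$ modes, Proposition 1 gives $C(m,\mu)\ge K/16$, and we are done.

Now let $\mu\in\mathcal P_m(\delta)$, and put $b^\star=\max\{c_1KL/\delta^2,\ 132H\ln T\}$. Suppose that $b^\star\le K\ln T$. Let $i_0$ be the first index with $b_{i_0}\ge b^\star$, so that $b_{i_0}\le2b^\star$.

Each phase $i\ge i_0$ has $2^{-i/2}\le\delta$. It therefore accepts with conditional probability at least $4/5-T^{-2}\ge3/4$. Regard UCB on all arms as one last phase, indexed by the first $i$ with $b_i>K\ln T$. Its cost is also $O(b_i)$.

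Phase $i\ge i_0$ is reached with probability at most $4^{-(i-i_0)}$. The phases thus cost in total
$$O\Big(\sum_{i<i_0}b_i+\sum_{i\ge i_0}4^{-(i-i_0)}b_i\Big)=O(b^\star).$$
Since $m\le4H$, UCB on the modes costs $O(b^\star)$ as well.

Combining this with (6), in all cases
$$R(\mu,T)=O\big(\min\{K\ln T,b^\star\}\big)=O\Big(\min\{K,H\}\ln T+K\min\Big\{\ln T,\frac L{\delta^2}\Big\}\Big).$$
By Proposition 1, $\min\{K,H\}\le16\,C(m,\mu)$, which completes the proof. ∎
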